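# CHOOSING CANDIDATE CENTERS FOR LARGE SCREEN LAYOUTS: TILTED GRIDS AND A MATCHING LOWER BOUND FOR LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Application Screen Layout Optimization Problem, rectangular media items must be centered at the points of an axis-parallel grid. We study how much can be gained by choosing the candidate centers differently. We measure the worst-case fraction of covered area that is lost with respect to free placement, for item sides ranging over the real interval $[1,2]$ and a screen whose size tends to infinity. For every lattice of centers, we determine this loss up to absolute constant factors. To lose at most $\varepsilon$, an axis-parallel grid needs $\Theta(\varepsilon^{-2})$ centers per unit area. A square grid tilted by about $31.7^\circ$ needs only $\Theta(\varepsilon^{-3/2})$, although the items remain axis-parallel, and no lattice achieves a better order. For arbitrary sets of centers we prove a lower bound of $\Omega(\varepsilon^{-1.096})$, and we show that the exponent $3/2$ is optimal if the arithmetic Kakeya conjecture holds.

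**Mathematics Subject Classification.** 90C27, 52C15, 11H31.

*Keywords.* Screen layout planning, discretization, lattices, lower bounds.

## 1. INTRODUCTION

A screen layout assigns positions to media items so that they fit in the screen and do not overlap. González *et al.* [6] introduced the *Application Screen Layout Optimization Problem* (ASLOP), in which the center of every displayed item must belong to a given grid and the covered area is to be maximized. The grid is what allows them to write the problem as an integer program, with one binary variable for each item and each candidate center.

The grid also has a cost. In [6] its spacings are $\Delta_w/2$ and $\Delta_h/2$, where $\Delta_w$ and $\Delta_h$ are the smallest width and the smallest height of an item. Items slightly larger than $\Delta_w\times\Delta_h$ must then be three grid steps apart, and they cover only about $4/9$ of a large screen. A finer grid reduces this loss but enlarges the integer program. The choice of the centers, including sets that do not form a grid, is left as future work in [6, Sect. 5.2]. This paper addresses that question.

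A *layout* places some items of a multiset $M$ inside a screen $R$, without rotation and with disjoint interiors. It is a *$C$-layout* if all centers belong to the set $C$. Let $\mathrm{opt}(R,M)$ and $\mathrm{opt}_C(R,M)$ be the largest areas covered by a layout and by a $C$-layout. We use $\Delta_w$ and $\Delta_h$ as the units of the two axes, and we call an item *standard* if both of its sides belong to $[1,2]$. Sides are real numbers, and integer data are discussed in Section 5.2. With $R_L=[0,L]^2$, the problem is the following.

> **CENTER SELECTION PROBLEM**
>
> **Input:** A density $\rho\ge 1$.
>
> **Goal:** Find a set $C\subset\mathbb R^2$ with $\limsup_{L\to\infty}|C\cap R_L|/L^2\le\rho$ that minimizes
> $$\mathrm{loss}(C)=\limsup_{L\to\infty}\ \sup_M\left(1-\frac{\mathrm{opt}_C(R_L,M)}{\mathrm{opt}(R_L,M)}\right),$$
> where $M$ ranges over the nonempty finite multisets of standard items.

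A typical point is at distance $\Omega(\rho^{-1/2})$ from $C$, and an axis-parallel square grid has loss $\Theta(\rho^{-1/2})$. One might therefore expect that only a constant factor can be gained. We show that rotating the same grid by a suitable angle reduces the loss to $\Theta(\rho^{-2/3})$, and that every lattice has loss $\Omega(\rho^{-2/3})$.

Both facts follow from one formula. For a lattice $\Lambda\subset\mathbb R^2$, let $\Lambda^*=\{p: p\cdot z\in\mathbb Z\text{ for all }z\in\Lambda\}$ be its dual, and define
$$\Phi(\Lambda)=\inf_{p,q\in\Lambda^*\setminus\{0\}}\big(|p_x|+|q_y|+|p_yq_x|\big).$$
We prove that $\mathrm{loss}(\Lambda)=\Theta\big(1/(1+\Phi(\Lambda))\big)$ with absolute constants. This also gives the order of the loss of a square grid at every tilt angle.

For sets that are not lattices, our answer is incomplete. We prove that the loss is $\Omega(\rho^{-0.913})$. The matching exponent, that is, a lower bound of $\rho^{-2/3-o(1)}$, is obtained only under the arithmetic Kakeya conjecture.

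Section 1.1 explains the source of the gain and reviews related works. Section 2 proves the lower bounds. Section 3 constructs the layouts. Section 4 combines the two and compares grids. Section 5 gives conclusions and extensions.

### 1.1. Motivation and related works

The two formulations of [6] accept any finite set of centers, and their number of variables grows in proportion to its size. It is therefore useful to know how few centers suffice for a given accuracy. Fixed grids of positions also occur in the dotted-board model for nesting [13]. Other models, such as Beasley's [1], derive the positions from the item sizes. Here the centers are fixed before the sizes are known.

The gain comes from a simple observation. A gap of size $s$ between neighboring items wastes an area of order $s$. Suppose instead that every item is raised by $\alpha$ relative to its left neighbor and shifted left by $\beta$ relative to its lower neighbor. The items then form pinwheels around holes of area $\alpha\beta$. A loss of $\varepsilon$ thus allows the vector between neighbors to vary in a box of size $\varepsilon\times\sqrt\varepsilon$. A tilted grid can exploit such boxes, while an axis-parallel grid cannot.

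The pinwheel pattern is the classical Pythagorean tiling; see [10] for related lattice tilings. Erdős and Graham [5] also used small tilts to reduce waste, but they rotate the squares themselves and place them freely. Lattices related to the golden ratio are known to meet all axis-parallel rectangles of a given area [4], and rotated square lattices are a standard tool in discrepancy theory [2]. Using this piercing property to move each item to a nearby center gives only a loss of $O(\rho^{-1/2})$.

The closest packing problem that we know is that of Ras, Schilling and Weigel [11]. They attach equal rectangles to all points of a square lattice and optimize their scale and orientation for each aspect ratio. In our problem, one lattice in one orientation must serve all sizes, and a layout may use any subset of its points. We are not aware of earlier bounds for this question.

## 2. LOWER BOUNDS

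The lower bounds use layouts made of copies of a single standard item $w\times h$. These layouts need not be periodic, so we first describe their local structure.

### 2.1. Almost covered windows

Fix an integer $k\ge2$, and put $b=4k+4$ and $K=(b+4)^2$. A *window* is a closed axis-parallel $b\times b$ square $B$ inside the screen. We denote its uncovered area by $U$.

We only consider axis-parallel segments that are not collinear with an edge of an item, which excludes finitely many coordinates. The *gap* of a segment is its uncovered length. A *line* of $B$ is such a segment joining two opposite sides of $B$.

Suppose that a horizontal segment meets two items whose centers have abscissae $x<x'$, and that it meets $j-1$ items between them. Then
$$0\le x'-x-jw\le\text{the gap of the segment}.\tag{2.1}$$
The same holds for vertical segments, with ordinates and $h$.

It is classical that a tiling of the plane by translates of a rectangle consists of rows or of columns. We need the following quantitative version.

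**Lemma 2.1.** *Let $0<\sigma,\tau\le1/(8K)$ and $U\le\sigma\tau$. At least one of the following holds.*

- **(Rows)** *For any two items contained in $B$, the difference between the ordinates of their centers is within $K\tau$ of a multiple of $h$.*
- **(Columns)** *For any two items contained in $B$, the difference between the abscissae of their centers is within $K\sigma$ of a multiple of $w$.*

*Proof.* Call a horizontal line *good* if its gap is at most $\sigma$, and a vertical line *good* if its gap is at most $\tau$. By Markov's inequality, the ordinates of the other horizontal lines have measure at most $\tau$, and the abscissae of the other vertical lines have measure at most $\sigma$. Hence every item contained in $B$ meets a good line of each direction. Also, every good line meets an item.

Form a graph on the items that meet a good horizontal line, joining two items if they meet the same good horizontal line. These items have area at least $1$ and lie in a square of side $b+4$, so there are at most $K$ of them. If the graph is connected, applying (2.1) along a path gives (Columns).

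Otherwise, color one component red and the others blue. Every good horizontal line receives the color of the items that it meets, and both colors occur. Every interval of length $2\tau$ in the vertical range of $B$ contains the ordinate of a good line. We can therefore pass from a red line to a blue one through good lines, in steps of at most $4\tau$. This yields good lines of different colors at ordinates $y<y'\le y+4\tau$. No item meets both.

Let $Q$ be an item contained in $B$, let $\ell$ be a good vertical line that meets $Q$, and let $z$ be the point of $\ell$ at ordinate $y$. If $z$ belongs to an item, the top edge of that item lies between $y$ and $y'$. If $z$ is uncovered, then $\ell$ meets a horizontal edge of an item within distance $\tau$ of $z$. In both cases, some item meeting $\ell$ has a horizontal edge within $4\tau$ of the ordinate $y$.

By (2.1), the ordinate of the center of $Q$ is within $5\tau$ of $y+h/2+h\mathbb Z$. Since $y$ does not depend on $Q$ and $10\le K$, (Rows) holds. $\square$

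**Lemma 2.2.** *If $U<1/2$, then $B$ contains items $Q_0,\dots,Q_{k-1}$ whose centers $(x_i,y_i)$ satisfy*
$$0\le x_i-x_0-iw\le2U\qquad\text{and}\qquad|y_i-y_0|\le h-\tfrac14 .$$
*If (Rows) also holds with $\tau\le1/(8K)$, then $|y_i-y_0|\le K\tau$. The same statements hold with the axes exchanged.*

*Proof.* Some item $Q_0$ meets the central unit square of $B$. By averaging, one of the horizontal lines within distance $1/4$ of the center of $Q_0$ has gap at most $2U<1$.

This line continues for a length of at least $b/2-5/2=2k-1/2$ to the right of $Q_0$. Since widths are at most $2$, it completely crosses at least $k-1$ further items. Let $Q_1,\dots,Q_{k-1}$ be the first ones. They extend vertically at most $9/2<b/2$ from the center of $B$, so they are contained in $B$.

The first inequality is (2.1). The second follows from $|y_i-y_0|\le h/2+1/4$ and $h\ge1$. Finally, zero is the only multiple of $h$ that can be within $K\tau\le1/8$ of $y_i-y_0$. $\square$

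### 2.2. Lattices of centers

Write $\|t\|$ for the distance from $t$ to the nearest integer. For every real $t$,
$$\max_{w\in[1,2]}\|tw\|\ge\min\{|t|,1/4\}.\tag{2.2}$$
Indeed, $w=1$ works if $|t|\le1/2$, and otherwise $tw$ runs through an interval longer than $1/2$.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that every lattice $\Lambda$ admits a standard item with the following property. For every translate $C$ of $\Lambda$ and every screen with both sides at least $12$, every $C$-layout of copies of this item leaves at least a fraction $c/(1+\Phi(\Lambda))$ of the screen uncovered.*

*Proof.* Take $k=2$, so that $b=12$. Put $F=1+\Phi(\Lambda)$ and $\gamma=1/100$. At least a quarter of the screen can be covered by windows with disjoint interiors. It therefore suffices to choose the item so that every window has $U=\Omega(1/F)$. Only windows with $U<1/2$ need to be considered.

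The difference of two centers belongs to $\Lambda$. Thus Lemma 2.2 gives a vector $(w+s,a)\in\Lambda$ with $0\le s\le2U$ and $|a|\le2$. Its inner product with any $r\in\Lambda^*$ is an integer, so
$$\|r_xw\|\le2U|r_x|+|a|\,|r_y|.\tag{2.3}$$
Choose nonzero $p,q\in\Lambda^*$ with $|p_x|+|q_y|+|p_yq_x|\le F$.

*Case 1: one of $|p_x|,|p_y|,|q_x|,|q_y|$ is at most $\gamma$.* Then one of $p,q$ has one coordinate of absolute value at most $\gamma$ and the other of absolute value at most $F/\gamma$. This is immediate if $|p_y|\le\gamma$ or $|q_x|\le\gamma$. Otherwise $|p_yq_x|\le F$ shows that all four absolute values are at most $F/\gamma$. Call this vector $r$. Exchanging the axes if necessary, assume that $|r_y|\le\gamma$ and $|r_x|\le F/\gamma$.

If $|r_x|\ge3\gamma$, use (2.2) to choose $w$ with $\|r_xw\|\ge3\gamma$, and let $h=1$. Then (2.3) gives $3\gamma\le2UF/\gamma+2\gamma$, so $U\ge\gamma^2/(2F)$.

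If $|r_x|<3\gamma$, choose $w=h=1$. The difference $z$ of the centers of two items meeting $B$ satisfies $|r\cdot z|\le13\cdot4\gamma<1$, and hence $r\cdot z=0$. These centers are therefore collinear. The items lie in a strip of width $\sqrt2$, which covers an area of at most $24$ in $B$. So no window has $U<1/2$.

*Case 2: all four absolute values exceed $\gamma$.* By (2.2), choose $w$ and $h$ with $\|p_xw\|\ge\gamma$ and $\|q_yh\|\ge\gamma$. Put
$$\tau=\frac{\gamma}{8K|p_y|},\qquad\sigma=\frac{\gamma}{8K|q_x|}.$$
Both numbers are at most $1/(8K)$, and $\sigma\tau=\Omega(1/F)$. We may thus assume that $U\le\sigma\tau$ and apply Lemma 2.1.

If (Rows) holds, Lemma 2.2 gives $|a|\le K\tau$. Then (2.3) with $r=p$ yields $\gamma\le2UF+\gamma/8$, so $U\ge\gamma/(4F)$. If (Columns) holds, the same argument applies to $q$ with the axes exchanged. $\square$

### 2.3. Arbitrary sets of centers

An arbitrary set of centers could place the rows of different widths so that they share many points. To limit this effect, we use bounds on unions of arithmetic progressions.

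Call $\theta\in(0,1]$ *admissible* if there are $k\ge2$ and $c_\theta>0$ such that, for every $D\ge1$, every set of integers containing $k$-term arithmetic progressions with $D$ distinct differences has at least $c_\theta D^\theta$ elements. The *arithmetic Kakeya conjecture* states that every $\theta<1$ is admissible [7, Conj. 1′].

Katz and Tao [9] proved the following; see also [7, Sect. 1]. For every $\lambda>1.67513\ldots$, the largest root of $\lambda^3-4\lambda+2$, there are finitely many rationals $r_j\ne-1$ such that every finite $E\subset\mathbb Z^2$ satisfies
$$|\{x-y:(x,y)\in E\}|=O\Big(\max_j|\{x+r_jy:(x,y)\in E\}|^{\lambda}\Big).$$
As in [7, Sect. 2], it follows that $1/\lambda$ is admissible. Let $d$ be a common denominator of the numbers $r_j/(1+r_j)$. For $k$ large enough, each progression has two terms $x,y$ that are $d$ steps apart and such that all the numbers $(x+r_jy)/(1+r_j)$ are also terms. Apply the inequality to the set of these pairs. In particular, $\theta=0.596$ is admissible.

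**Theorem 2.4.** *For every admissible $\theta$ there is $c>0$ with the following property. Let $0<\varepsilon\le1/2$ and $L\ge1/\varepsilon$, and let $C\subset R_L$ be finite. Suppose that, for every standard item, some $C$-layout of its copies covers an area of at least $(1-\varepsilon)L^2$. Then*
$$|C|\ge c\,L^2\varepsilon^{-1/2-\theta}.$$

*Proof.* Take $k$ from the definition of admissibility. Implied constants depend only on $\theta$. The unit item shows that $|C|\ge L^2/2$, so we may assume that $\varepsilon$ is small. Put
$$n=\lfloor\varepsilon^{-1/2}\rfloor,\qquad N=n^2,\qquad T=\{1+i/N:0\le i<N\},\qquad m=n\lfloor L/(bn)\rfloor.$$
Since $L\ge n^2\ge bn$, we have $bm\ge L/2$. Divide $[0,bm]^2$ into $m^2$ windows. For each $(w,h)\in T^2$, fix a layout as in the statement.

We will show that, as $h$ varies, the rows of a typical width $w$ visit $\Omega(n)$ different horizontal strips of height $1/n$ in a typical window. We then apply admissibility within each strip.

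*Step 1: selecting rows.* The mean of $U$ over the $N^2m^2$ triples $(w,h,B)$ is at most $\varepsilon L^2/m^2\le4b^2/N$. So at least $3/4$ of the triples have $U\le16b^2/N$. Apply Lemma 2.1 to them with $\sigma=\tau=4b/n$. After exchanging the axes if necessary, at least $3/8$ of all triples satisfy both this bound on $U$ and (Rows).

Partition the windows into *towers* of $n$ vertically consecutive windows. In each tower choose a vertical segment $\ell$ that spans it and lies within distance $1/2$ of its axis. By averaging, we can do so with the sum of the gaps of $\ell$ over the $N^2$ layouts at most the sum of the uncovered areas of the tower.

The mean gap over all pairs of a layout and a tower is then at most $4b^2/n$. Hence at most $1/8$ of these pairs have gap greater than $32b^2/n$. Discarding the corresponding triples leaves a set $G$ with
$$|G|\ge N^2m^2/4.$$

For $(w,h,B)\in G$, fix items $Q_0,\dots,Q_{k-1}$ as in Lemma 2.2, and let $y(w,h,B)$ be the ordinate of the center of $Q_0$. The gap of $\ell$ is less than $1$, so $\ell$ meets an item within the central unit square of $B$. That item is contained in $B$, and (Rows) relates its ordinate to that of $Q_0$.

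Now let $(w,h,B),(w,h,B')\in G$, with $B'$ above $B$ in the same tower. Using (Rows) in both windows and (2.1) along $\ell$, we obtain
$$y(w,h,B')-y(w,h,B)=jh+O(1/n)\quad\text{for some integer }j.\tag{2.4}$$
The left side lies between $h$ and $bn$, so $1\le j\le2bn$.

*Step 2: counting strips.* Define the *cell* of a triple in $G$ to be the pair $(B,\lfloor n\,y(w,h,B)\rfloor)$. Let $X$ be the number of ordered pairs of triples in $G$ that have the same width and the same cell.

Fix $w,h,h'$ and a tower. List from bottom to top the windows $B_1,\dots,B_r$ of the tower for which $(w,h,B_i)$ and $(w,h',B_i)$ belong to $G$ and have the same cell. For $i\ge2$, apply (2.4) to $B_1$ and $B_i$ in both layouts. This gives integers $j,j'\in[1,2bn]$ with
$$|jh-j'h'|\le A/n,\tag{2.5}$$
where $A$ is a constant. Different indices $i$ give different values of $j$, because the ordinates $y(w,h,B_i)$ are at least $h$ apart. So $r$ is at most one plus the number of such solutions $(j,j')$ of (2.5).

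We sum this bound over $h'\in T$. A pair $(j,j')$ can satisfy (2.5) only if $j\le3j'$, and then it does so for at most $1+2An/j'$ values of $h'$. The sum is therefore at most
$$N+\sum_{j'=1}^{2bn}3j'\left(1+\frac{2An}{j'}\right)=O(N).$$
Summing over $w$, $h$ and the $m^2/n$ towers gives $X=O(N^3m^2/n)$.

Let $D_Z\le N$ be the number of distinct widths among the triples with cell $Z$. By the Cauchy–Schwarz inequality,
$$\sum_ZD_Z\ge|G|^2/X=\Omega(Nnm^2).\tag{2.6}$$

*Step 3: counting centers.* For a cell $Z=(B,t)$, let $C_Z$ consist of the points of $C$ in the interior of $B$ whose ordinates are within $(1+4bK)/n$ of $t/n$. Each point of $C$ belongs to $O(1)$ of these sets.

Consider a triple with cell $Z$. By Lemma 2.2, its centers $(x_i,y_i)$ belong to $C_Z$. The integers $\lfloor Nx_0\rfloor+iNw$, for $0\le i<k$, form a progression with difference $Nw$, and the term with index $i$ is within $1+32b^2$ of $Nx_i$.

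Take all integers within $1+32b^2$ of $Nx$ for some $(x,y)\in C_Z$. This set has $O(|C_Z|)$ elements and contains $k$-term progressions with $D_Z$ distinct differences. Consequently,
$$|C_Z|=\Omega(D_Z^\theta)=\Omega(D_ZN^{\theta-1}).$$
Summing over the cells and using (2.6), we get $|C|=\Omega(N^\theta nm^2)=\Omega(L^2\varepsilon^{-1/2-\theta})$. $\square$

## 3. TOOLS TO BUILD LAYOUTS

We now construct layouts that match Theorem 2.3. Subsection 3.1 treats equal items, and Subsection 3.2 treats mixtures. The items need not be standard. For an item $w\times h$, define
$$\Phi_{w,h}(\Lambda)=\inf_{p,q\in\Lambda^*\setminus\{0\}}\big(w|p_x|+h|q_y|+wh|p_yq_x|\big).$$
This is the value of $\Phi$ after the axes are rescaled to make the item a unit square. It is nondecreasing in $w$ and $h$.

The planar flatness theorem of Hurkens [8] states that, if a convex body contains no point of $\Lambda$, then for some nonzero $r\in\Lambda^*$ the function $z\mapsto r\cdot z$ varies by at most $1+2/\sqrt3<3$ on the body. We use it in the following form.

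**(F)** *If $s|r_x|+t|r_y|\ge3$ for every nonzero $r\in\Lambda^*$, then every closed axis-parallel $s\times t$ rectangle contains a point of $\Lambda$.*

### 3.1. Pinwheel layouts

**Lemma 3.1.** *Let $0<\varepsilon\le1$ and $\Phi_{w,h}(\Lambda)\ge15/\varepsilon$. For an integer $m\ge1$, put $s=(1+\varepsilon)^{3/2}\sqrt m+7$. Every axis-parallel rectangle of size $sw\times sh$, in any position, contains a $\Lambda$-layout of $m$ items of size $w\times h$.*

*Proof.* Rescale so that $w=h=1$. Among the nonzero dual vectors with $|p_x|\le3/\varepsilon$, choose $p$ minimizing $|p_y|$. Among those with $|q_y|\le3/\varepsilon$, choose $q$ minimizing $|q_x|$. Both sets are nonempty by Minkowski's theorem, and the minima exist because $\Lambda^*$ is discrete.

The hypothesis applied to the pair $(p,q)$ gives $|p_yq_x|\ge9/\varepsilon$. Applied to $(p,p)$, it gives
$$15/\varepsilon\le3/\varepsilon+|p_y|+3|p_y|/\varepsilon,$$
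so $|p_y|\ge3$. Similarly, $|q_x|\ge3$. The numbers $\alpha=3/|p_y|$ and $\beta=3/|q_x|$ therefore satisfy
$$\alpha\le1,\qquad\beta\le1,\qquad\alpha\beta\le\varepsilon.$$

Every nonzero $r\in\Lambda^*$ has $|r_x|>3/\varepsilon$ or $|r_y|\ge|p_y|$, so (F) applies to rectangles of size $\varepsilon\times\alpha$. Likewise, it applies to rectangles of size $\beta\times\varepsilon$. Hence $\Lambda$ contains vectors
$$u\in[1,1+\varepsilon]\times[0,\alpha],\qquad v\in[-\beta,0]\times[1,1+\varepsilon].$$

Center a unit square at every point of $\mathbb Zu+\mathbb Zv$. To check that these squares do not overlap, let $z=iu+jv$ with $(i,j)\neq(0,0)$. If $i\ne0$ and $ij\le0$, then $|z_x|\ge|i|\ge1$. In the remaining cases $j\ne0$ and $ij\ge0$, so $|z_y|\ge|j|\ge1$.

The parallelogram $P$ spanned by $u$ and $v$ lies in $[-3,3]^2$. Its area is positive and at most $(1+\varepsilon)^2+\alpha\beta\le(1+\varepsilon)^3$. The translates $z+P$, for $z\in\mathbb Zu+\mathbb Zv$, tile the plane.

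Inside the given square of side $s$, the concentric square of side $s-7$ has area $(1+\varepsilon)^3m$. It therefore meets at least $m$ of these translates. The unit squares centered at the corresponding points $z$ lie in the given square. $\square$

### 3.2. Mixtures of items

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. Let $C$ be a translate of a lattice $\Lambda$, let $R$ be a $W\times H$ screen, and let $0<\varepsilon\le1$. Suppose that every item $w\times h$ of $M$ satisfies*
$$\Phi_{w,h}(\Lambda)\ge15/\varepsilon,\qquad w\le\varepsilon^2W,\qquad h\le\varepsilon^2H.$$
*If the total area of $M$ is at most $(1-c_0\varepsilon)WH$, then some $C$-layout displays all of $M$. Whatever the total area,*
$$\mathrm{opt}_C(R,M)\ge\big(1-(c_0+1)\varepsilon\big)\,\mathrm{opt}(R,M).$$

*Proof.* Rescale so that $W=H=1$. We may assume that $c_0\varepsilon<1$. For the first statement, the layout is built in three steps.

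(1) *Round the items.* Round each side up to the nearest number of the form $\varepsilon^2(1+\varepsilon)^{-i}$, with $i\ge0$ an integer. Each area grows by a factor of at most $(1+\varepsilon)^2$. The areas of all distinct rounded shapes add up to at most
$$\varepsilon^4\Big(\sum_{i\ge0}(1+\varepsilon)^{-i}\Big)^2\le4\varepsilon^2.$$

(2) *Form boxes.* Split the items of each rounded shape into full groups of $\lceil\varepsilon^{-2}\rceil$ items and at most one smaller group. Give a group of $m$ items of shape $w\times h$ the box $sw\times sh$ of Lemma 3.1. Since $s=O(1/\varepsilon)$, all sides of boxes are at most some $\delta=O(\varepsilon)$. Moreover,
$$s^2\le(1+\varepsilon)^4m+49(1+1/\varepsilon)\le(1+\varepsilon)^4m+98/\varepsilon.$$
For a full group, the last term is at most $98\varepsilon m$. Over all smaller groups, it contributes an area of at most $(98/\varepsilon)\cdot4\varepsilon^2$. So the total area $S$ of the boxes exceeds that of $M$ by $O(\varepsilon)$. If $c_0$ is large enough, then $\delta<1$ and $S\le(1-\delta)^2$.

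(3) *Pack the boxes.* Use Next Fit Decreasing Height [3]: sort the boxes by nonincreasing height and fill horizontal shelves in that order. Every shelf but the last is filled to a width greater than $1-\delta$ with boxes at least as tall as the next shelf. The total height is thus at most $\delta+S/(1-\delta)\le1$.

Lemma 3.1 holds for every position of a box, so each box contains a $C$-layout of its group. Shrinking the rounded items about their centers proves the first statement.

If $M$ has larger total area, apply the first statement to a maximal submultiset of area at most $1-c_0\varepsilon$. Its area is at least $1-c_0\varepsilon-\varepsilon^4$, while $\mathrm{opt}(R,M)\le1$. $\square$

## 4. COMPARISON OF SETS OF CENTERS

The bounds of Sections 2 and 3 agree for every lattice.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that every lattice $\Lambda$ satisfies*
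$$\frac{c_1}{1+\Phi(\Lambda)}\le\mathrm{loss}(\Lambda)\le\frac{c_2}{1+\Phi(\Lambda)}.$$

*Proof.* Enough copies of any standard item cover an area of at least $(L-2)^2$ in $R_L$ when they are placed freely. So the lower bound follows from Theorem 2.3.

The upper bound is trivial if $\Phi(\Lambda)<15$. Otherwise, apply Theorem 3.2 with $\varepsilon=15/\Phi(\Lambda)$ and $L\ge2/\varepsilon^2$, noting that $\Phi_{w,h}(\Lambda)\ge\Phi(\Lambda)$ for standard items. $\square$

### 4.1. The best lattices

The density of a lattice $\Lambda$ is $\rho=1/\det\Lambda$. The *golden grid* of density $\rho$ is the square grid of spacing $\rho^{-1/2}$ rotated by the angle $\psi\approx31.7^\circ$ with $\tan\psi=(\sqrt5-1)/2$.

**Corollary 4.2.** *Let $\rho\ge1$.*

1. *Every axis-parallel grid of density $\rho$ has loss $\Omega(\rho^{-1/2})$, and the square grid attains this order.*
2. *Every lattice of density $\rho$ has loss $\Omega(\rho^{-2/3})$.*
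3. *The golden grid of density $\rho$ has loss $O(\rho^{-2/3})$.*

*Proof.* By Theorem 4.1, it suffices to estimate $\Phi$.

(1) One spacing, say the horizontal spacing $g$, is at least $\rho^{-1/2}$. The choice $p=q=(1/g,0)$ gives $\Phi\le\sqrt\rho$. For the square grid, each nonzero term of $|p_x|+|q_y|+|p_yq_x|$ is at least $\sqrt\rho$, and the three terms cannot all vanish.

(2) The dual lattice has determinant $\rho$. By Minkowski's theorem it contains nonzero vectors $p,q$ with $|p_x|,|q_y|\le\rho^{2/3}$ and $|p_y|,|q_x|\le\rho^{1/3}$. Hence $\Phi\le3\rho^{2/3}$.

(3) The dual vectors are $p=\sqrt\rho\,(m\cos\psi-n\sin\psi,\ m\sin\psi+n\cos\psi)$ with $m,n\in\mathbb Z$. Since $\sin2\psi=2/\sqrt5$ and $\cos2\psi=1/\sqrt5$, every nonzero dual vector satisfies
$$|p_xp_y|=\rho\,|m^2+mn-n^2|/\sqrt5\ge\rho/\sqrt5 .$$
The three terms in the definition of $\Phi_{w,h}$ thus have product at least $(\rho wh)^2/5$. The inequality of arithmetic and geometric means gives
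$$\Phi_{w,h}\ge3\cdot5^{-1/3}(\rho wh)^{2/3}.\tag{4.1}$$
Take $w=h=1$. $\square$

The right side of (4.1) depends only on the area of the item. So the golden grid of density $25\,\varepsilon^{-3/2}/A$ satisfies the first hypothesis of Theorem 3.2 for all items of area at least $A$, whatever their aspect ratios.

Table 1 collects the results. Its last two lower bounds follow from Theorem 2.4, whose hypothesis holds for all large $L$ whenever $\mathrm{loss}(C)<\varepsilon$.

**Table 1.** Smallest density of centers that achieves loss $\varepsilon$, as $\varepsilon\to0$.

| Sets of centers | Lower bound | Upper bound |
|---|---|---|
| Axis-parallel grids | $\Omega(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| Lattices | $\Omega(\varepsilon^{-3/2})$ | $O(\varepsilon^{-3/2})$ |
| Arbitrary sets | $\Omega(\varepsilon^{-1.096})$ | $O(\varepsilon^{-3/2})$ |
| Arbitrary sets, under the arithmetic Kakeya conjecture | $\varepsilon^{-3/2+o(1)}$ | $O(\varepsilon^{-3/2})$ |

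### 4.2. Other tilt angles

By symmetry, it suffices to consider slopes $t=\tan\psi\in[0,1]$. Let $\mu(t)$ be the supremum of the numbers $\nu$ such that $\|mt\|\le m^{1-\nu}$ for infinitely many integers $m\ge1$. For irrational $t$ this is the irrationality exponent, which is at least $2$. For rational $t$ the definition gives $\mu(t)=\infty$.

**Corollary 4.3.** *Let $\Gamma$ be $\mathbb Z^2$ rotated by $\psi$, where $t=\tan\psi\in[0,1]$. For $0<g\le1$, and with absolute constants,*
$$\mathrm{loss}(g\Gamma)=\Theta\left(\max_{m\ge1}\frac{g^2}{mg+\|mt\|^2}\right).$$
*Consequently,*
$$\liminf_{g\to0}\frac{\log\mathrm{loss}(g\Gamma)}{\log g}=\frac{2\mu(t)}{2\mu(t)-1},$$
*where the right side is read as $1$ if $\mu(t)=\infty$.*

*Proof.* The dual of $g\Gamma$ is $g^{-1}\Gamma$. Put
$$f(p)=\frac{|p_x|}{g}+\frac{p_y^2}{g^2},\qquad\Psi=\min_{p\in\Gamma\setminus\{0\}}f(p),\qquad\Psi'=\min_{m\ge1}\left(\frac mg+\frac{\|mt\|^2}{g^2}\right).$$
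The lattice $\Gamma$ is invariant under the rotation $p\mapsto p^\perp$ by $90^\circ$. Taking $q=p^\perp$ shows that $\Phi(g\Gamma)\le2\Psi$. Conversely, the expression defining $\Phi(g\Gamma)$ is at least $f(p)$ when $|p_y|\le|q_x|$, and at least $f(q^\perp)$ otherwise. So $\Phi(g\Gamma)\ge\Psi$.

Write $p=\cos\psi\cdot(m-nt,\ mt+n)$ with $m,n\in\mathbb Z$. Given $m\ge1$, choose $n$ with $|mt+n|=\|mt\|$. Then $|n|\le m$ and $|p_x|\le2m$, which gives $\Psi\le2\Psi'$.

For the reverse inequality, take any nonzero $p\in\Gamma$. Its length is at least $1$, so $|p_y|\le|p_x|$ or $|p_y|\ge1/2$. Hence
$$|m|\le|p_x|+|p_y|\le2|p_x|+2p_y^2,\qquad\|mt\|^2\le2p_y^2 .$$
If $m\ne0$, these inequalities give $\Psi'\le4f(p)$. If $m=0$, then $f(p)\ge1/(2g^2)$ and $\Psi'\le2/g^2$, with the same conclusion. Since $\Psi'\ge1$, we have $1+\Phi(g\Gamma)=\Theta(\Psi')$, and Theorem 4.1 gives the first statement.

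If $\nu>\mu(t)$, then $\|mt\|=\Omega(m^{1-\nu})$ for all $m\ge1$. Considering separately the values of $m$ above and below $g^{-1/(2\nu-1)}$, we find that the loss is $O(g^{2\nu/(2\nu-1)})$.

If $1<\nu<\mu(t)$, take $g=m^{1-2\nu}$ for the infinitely many $m$ with $\|mt\|\le m^{1-\nu}$. At these spacings the loss is $\Omega(g^{2\nu/(2\nu-1)})$. The loss is also $O(g)$ for every $t$. Letting $\nu$ tend to $\mu(t)$ proves the second statement. $\square$

Thus a rational slope gives order $1$, as the untilted grid does. Almost every slope has $\mu(t)=2$ and gives order $4/3$. By Roth's theorem [12], so does every irrational algebraic slope, for instance that of a $30^\circ$ tilt.

## 5. CONCLUSIONS AND FUTURE WORKS

On large screens, the axis-parallel grid of ASLOP is not the most economical set of candidate centers. Tilting it reduces the number of centers needed for loss $\varepsilon$ by a factor of order $\varepsilon^{-1/2}$, and with it the number of variables in the formulations of [6]. No lattice gives a further improvement beyond a constant factor.

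The results are asymptotic and the constants were not optimized. We make no claim of a gain on screens that hold only a few dozen items, such as those in the experiments of [6].

### 5.1. Future works

The main remaining question is whether the exponent $3/2$ can be proved optimal for arbitrary sets of centers without a conjecture. The last step of Theorem 2.4 uses only $k$ consecutive items of each row, so longer rows may carry additional information. It would also be useful to weaken the conditions $w\le\varepsilon^2W$ and $h\le\varepsilon^2H$ in Theorem 3.2, and to find the screen size at which tilting begins to help.

### 5.2. Some generalizations of the problem

*Integer data.* In [6] the dimensions are integers. Suppose that $\Delta_w$ and $\Delta_h$ are integers, both at least $\Delta$ pixels. Round a standard item up to integer dimensions. Shrinking a layout of the rounded items about their centers gives a layout of the original items, and loses at most a fraction $2/\Delta$ of the covered area. So the lower bounds on the uncovered fraction hold for integer items, up to an additive term $2/\Delta$.

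The centers can be made integral as well. Apply Theorem 3.2 to the items enlarged by one pixel in each dimension, and then move each center to the nearest integer point. Every original item stays inside its enlarged copy, and the additional loss is $O(1/\Delta)$. Both corrections are negligible when a pixel is small compared with $\varepsilon\Delta$.

*Weights and conflicts.* Section 5.2 of [6] proposes items with weights, and sets of items that may not be displayed together. For nonnegative weights, the comparison of optima in Theorem 3.2 holds for both variants under the same hypotheses on the items. Sort the items of an optimal free layout by nonincreasing weight per unit area, and keep the longest prefix of area at most $(1-c_0\varepsilon)WH$. This prefix has no conflicts. It retains at least a fraction $1-(c_0+1)\varepsilon$ of the area of the layout, and hence of its weight. By Theorem 3.2, it has a $C$-layout.

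## REFERENCES

[1] J.E. Beasley, An exact two-dimensional non-guillotine cutting tree search procedure. *Oper. Res.* **33** (1985) 49–64.

[2] D. Bilyk, X. Ma, J. Pipher and C. Spencer, Directional discrepancy in two dimensions. arXiv:0911.3971 (2009).

[3] E.G. Coffman, M.R. Garey, D.S. Johnson and R.E. Tarjan, Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.* **9** (1980) 808–826.

[4] A. Dumitrescu and J. Tkadlec, Piercing all translates of a set of axis-parallel rectangles. *Electron. J. Combin.* **31** (2024) P1.33.

[5] P. Erdős and R.L. Graham, On packing squares with equal squares. *J. Combin. Theory Ser. A* **19** (1975) 119–123.

[6] P.H. González, G. Amorim, U.S. Souza, I. Morais, J. dos Santos, V. de A. Guimarães and G.M. Ribeiro, Designing screen layout in multimedia applications through integer programming and metaheuristic. *RAIRO-Oper. Res.* **55** (2021) 3379–3397.

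[7] B. Green and I.Z. Ruzsa, On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.* **78** (2019) 135–151. arXiv:1712.02108.

[8] C.A.J. Hurkens, Blowing up convex sets in the plane. *Linear Algebra Appl.* **134** (1990) 121–128.

[9] N.H. Katz and T. Tao, New bounds for Kakeya problems. *J. Anal. Math.* **87** (2002) 231–263.

[10] M.N. Kolountzakis, Lattice tilings by cubes: whole, notched and extended. *Electron. J. Combin.* **5** (1998) R14.

[11] T. Ras, R. Schilling and M. Weigel, Regular packings on periodic lattices. arXiv:1110.4775 (2011).

[12] K.F. Roth, Rational approximations to algebraic numbers. *Mathematika* **2** (1955) 1–20.

[13] F.M.B. Toledo, M.A. Carravilla, C. Ribeiro, J.F. Oliveira and A.M. Gomes, The dotted-board model: a new MIP model for nesting irregular shapes. *Int. J. Prod. Econ.* **145** (2013) 478–487.
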